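# Adaptation to Unknown Similarity of Arms in Prediction with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the value of one additional observation per round when the arms are similar in a way that is unknown to the learner. View the $K$ loss sequences as points in $\mathbb R^T$, and let $s_k$ be the largest pairwise separation achieved by $k$ of them. The proposed *Chained Online Difference Anchoring* (CODA) algorithm has no parameters and achieves $\tilde O(\Psi+K)$ expected regret against any oblivious adversary, where
$$\Psi=\max_{2\le k\le K}\min\big\{s_k\sqrt K,\ (s_k+K)\sqrt k\big\}.$$
We prove an $\Omega(\Psi)$ lower bound for every profile $(s_k)$. Thus a single algorithm is minimax optimal for all profiles at once, up to logarithmic factors and the additive $K$. The effective range bound of Thune and Seldin (2018) corresponds to using only the diameter $s_2$. Our bound also exploits hidden clusters, trees, embeddings and orderings. For example, $N$ hidden groups of identical arms give $\tilde O(\sqrt{NT}+K\sqrt N)$ regret, and the second term is the price of not knowing the groups. In the stochastic setting the same algorithm has polylogarithmic regret, with the inverse gap multiplied by an effective number of arms in place of $K$.

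## 1 Introduction

Which kinds of "easy" data a learner can exploit depends on its feedback. We study *prediction with limited advice* (Seldin et al., 2014) in its smallest extension of the bandit game. In each round the learner plays one of $K$ arms and may look at the loss of one more. Under bandit feedback the worst-case regret remains of order $\sqrt{KT}$ even when all arms have nearly the same loss in every round (Gerchinovitz and Lattimore, 2016). Thune and Seldin (2018) showed that the second observation removes this obstacle. If the losses within each round differ by at most $\varepsilon$, their SODA algorithm has regret of leading order $\varepsilon\sqrt{KT\ln K}$ without knowing $\varepsilon$.

A small effective range requires every arm to resemble every other arm. Suppose instead that the arms are a few prediction methods, each run with many parameter settings. Most arms then have close neighbors, but two different methods may often disagree, so $\varepsilon$ is close to 1. Which arms are neighbors depends on the data. We ask whether two observations suffice to discover and exploit whatever similarity is present.

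The closest work is that of Eldowa et al. (2026). They are *given* a tree over the arms and bounds $\rho_j$ such that, in every round, arms with a common ancestor at level $j-1$ differ by at most $\rho_j$. With two-point feedback they obtain regret of order $\sqrt T\sum_j\rho_j\sqrt{|V_j|}$, up to a factor depending on the depth, where $V_j$ is the set of nodes at level $j$. They also prove a stochastic bound, and their learner pays for both observed arms. Eldowa and Gaillard (2026) extend the approach to contexts, again with a known metric. Zuo (2026) studies two-point feedback with ordered experts, and Cesa-Bianchi and Shamir (2018) study bandits with side information about the losses. *Unknown* similarity has been exploited under full information (Gofer et al., 2013; Cohen and Mannor, 2017) and in stochastic best arm identification (Saad et al., 2023).

We solve the adversarial problem with unknown similarity. Our bound depends on the Euclidean distances between the loss sequences in hindsight, so similar arms may disagree completely in some rounds. Its leading term $\max_k s_k\sqrt k$ is at most the tree bound above, simultaneously for every valid tree. We also identify the additional cost of learning the similarity and prove that it is unavoidable. The main new idea is to let each arm run a small bandit algorithm that chooses its parent in a comparison tree. The loss of this algorithm is the variance that its choice causes for the main learner.

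Section 2 defines the problem and Section 3 the algorithm. The results are stated in Section 4 and proved in Section 5 and the appendices.

## 2 Problem Setting

There are $K\ge2$ arms with losses $\ell_t^a\in[0,1]$. In round $t$ the learner chooses $A_t\in[K]$, and suffers and observes $\ell_t^{A_t}$. It then chooses another arm $B_t$ and observes $\ell_t^{B_t}$ at no cost. The expected regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t^{A_t}-\min_a\mathbb E\sum_{t=1}^T\ell_t^a .$$
We let $a^\star$ be a minimizer and write $L=\lceil\log_2K\rceil$ and $\tau=2+\ln T$. The notation $\tilde O$ hides powers of $L$ and $\tau$.

**Adversarial losses.** The adversary is oblivious. It fixes the whole sequence in advance, possibly at random, independently of the learner's randomization.

**Stochastic losses.** The vectors $\ell_t$ are i.i.d., with arbitrary dependence between the arms. In this setting we assume that $a^\star$ is unique and set $\Delta=\min_{a\ne a^\star}\mathbb E[\ell_t^a-\ell_t^{a^\star}]$.

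**Similarity profile.** Define the pseudometric and separation numbers
$$d(a,b)=\Big(\sum_{t=1}^T\mathbb E(\ell_t^a-\ell_t^b)^2\Big)^{1/2},\qquad s_k=\max_{S\subseteq[K],\,|S|=k}\ \min_{a\ne b\in S}d(a,b).$$
Then $\sqrt T\ge s_2\ge\dots\ge s_K$, and we put $s_{K+1}=0$. The profile $(s_k)$ carries the same information as the packing numbers of the arms. We use two functionals of it:
$$\Gamma=\max_{2\le k\le K}s_k\sqrt k,\qquad \Psi=\max_{2\le k\le K}\min\big\{s_k\sqrt K,\ (s_k+K)\sqrt k\big\}.$$
The $k$-th term of $\Psi$ lies between $s_k\sqrt k$ and $s_k\sqrt k+\min\{s_k\sqrt K,K\sqrt k\}$. Bounding the last minimum by its second entry or by the geometric mean gives
$$\Gamma\le\Psi\le\Gamma+\min\big\{K^{3/2},\ K^{3/4}\sqrt\Gamma\big\}.\tag{1}$$

## 3 Algorithm

CODA consists of a random comparison tree, one *parent learner* for each non-root arm, and a main learner that selects $A_t$.

**The tree.** Before play, relabel the arms in a uniformly random order. Arm $j$ has level $h(j)=\lceil\log_2j\rceil$, and arm 1 is the root. The possible parents of $j\ge2$ are the arms of smaller level, namely $[n_j]$ with $n_j=2^{h(j)-1}$. In round $t$ the parent learners independently draw parents $\pi_t(j)\in[n_j]$. Let $S_t(j)$ be the subtree of $j$, including $j$, and let $m_t(j)=\sum_{a\in S_t(j)}p_t^a$, where $p_t$ is the distribution of $A_t$.

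**Loss difference estimators.** Draw $A_t\sim p_t$ and a uniform level $h_t\in[L]$, independently of each other and of the tree. The round is *active* if the path from $A_t$ to the root, including $A_t$, contains an arm of level $h_t$. This arm is unique and we call it $J_t$. In an active round we set $B_t=\pi_t(J_t)$ and
$$z_t^a=L\,\big(\ell_t^{A_t}-\ell_t^{B_t}\big)\left(\frac{\mathbb 1(a\in S_t(J_t))}{m_t(J_t)}-\frac{\mathbb 1(a\in S_t(B_t))}{m_t(B_t)}\right).\tag{2}$$
Otherwise $z_t=0$ and the second observation is unused. Events involving $J_t$ or $B_t$ always refer to active rounds. Estimation along a given tree goes back to Cesa-Bianchi et al. (2017) and Martin et al. (2022). Sampling one level per round follows Eldowa et al. (2026).

**The main learner.** Let $H(p)=-\sum_ap^a\ln p^a$ and $H_t=H(p_t)$. On the interior of the simplex define
$$\psi(p)=\ln\frac{\ln K}{H(p)}+\frac1K\sum_a\ln\frac1{Kp^a},\qquad p_t=\arg\min_p\Big\{\sum_{s<t}\langle z_s,p\rangle+\frac{\psi(p)}{\eta_t}\Big\},\tag{3}$$
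where
$$\eta_t=\Big((12KL)^2+\sum_{s<t}u_s\Big)^{-1/2},\qquad u_t=\sum_a\min\{H_tp_t^a,\ K(p_t^a)^2\}\,(z_t^a)^2 .$$
The function $\psi$ is nonnegative and strictly convex, vanishes at the uniform distribution, and diverges at the boundary. The added log-barrier, as in Bubeck et al. (2018), limits the damage done by one bad comparison. Taking the logarithm of the entropy makes the effective learning rate proportional to $H_t$, in the spirit of Ito et al. (2022).

**The parent learners.** Define
$$v_t(j)=\min\{H_t/m_t(j),\ K\},\qquad c_t=v_t(J_t)\big(\ell_t^{A_t}-\ell_t^{B_t}\big)^2,\tag{4}$$
with $c_t=0$ in inactive rounds. Only the parent learner of $J_t$ is updated, and it receives the loss $x_t=c_t/K\in[0,1]$.

Each parent learner is a version of the GREEN algorithm of Allenberg et al. (2006), restarted on growing candidate sets. Let $\alpha=1/(4L)$. The learner of $j$ works in phases $r=0,1,\dots$, and phase $r$ runs as follows.

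- The candidates are $[n]$ with $n=\min\{2^r,n_j\}$, and $\beta=\alpha/n$. All scores $G(b)$ start at zero.
- Let $\bar q(b)\propto e^{-\beta G(b)}$. Parents are drawn from the distribution $q$ obtained by conditioning $\bar q$ on $\{b:\bar q(b)\ge\beta\}$.
- When the drawn parent $b$ receives a loss $x$, the score $G(b)$ increases by $x/q(b)$.
- The phase ends as soon as the losses received in it sum to at least $32L^32^r$.

> **Algorithm 1: CODA**
>
> Relabel the arms uniformly at random. For $t=1,2,\dots$:
> 1. Compute $p_t$ by (3).
> 2. Draw the parents $\pi_t(2),\dots,\pi_t(K)$, the arm $A_t\sim p_t$ and the level $h_t$. Play $A_t$.
> 3. If the round is active, observe $B_t=\pi_t(J_t)$, form $z_t$ by (2), and give the loss $c_t/K$ to the parent learner of $J_t$.

A round requires one convex minimization in $K$ variables and $O(K^2)$ further operations.

## 4 Main Results

We first give upper and lower bounds for adversarial losses, and then a stochastic guarantee for the same algorithm.

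### 4.1 Regret Upper Bound in the Adversarial Regime

**Theorem 1.** *For every $T$ and every oblivious adversary, CODA satisfies*
$$\mathcal R_T\le160\,L^3\tau\,(\Psi+K).$$

The proof is in Section 5.1. By (1), the bound is $\tilde O(\Gamma)$ plus a term that is polylogarithmic in $T$. The following consequences hold simultaneously, and the algorithm is told nothing about the structures involved.

1. **Effective range.** If $|\ell_t^a-\ell_t^b|\le\varepsilon$ always, then $\Psi\le s_2\sqrt K\le\varepsilon\sqrt{KT}$. This recovers the bound of Thune and Seldin (2018) up to logarithms.

2. **Hidden clusters.** Suppose that there are $N$ groups with effective range $\varepsilon$ inside each group. Then $s_k\le\varepsilon\sqrt T$ for $k>N$, and the regret is $\tilde O(\sqrt{NT}+\varepsilon\sqrt{KT}+K\sqrt N)$.

3. **Hidden tree.** Take any tree and bounds $\rho_j$ as in the introduction. If $|V_{j-1}|<k\le|V_j|$, then two of any $k$ arms share an ancestor at level $j-1$. Hence $\Gamma\le\sqrt T\max_j\rho_j\sqrt{|V_j|}$.

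4. **Hidden embedding.** Suppose that the losses are 1-Lipschitz under some embedding of the arms into the unit ball of a $D$-dimensional normed space. Comparing volumes gives $s_k\le3\sqrt Tk^{-1/D}$, so $\Gamma\le3\sqrt T\max\{1,K^{1/2-1/D}\}$.

5. **Hidden order.** Suppose that every $\ell_t$ has total variation at most $V$ along some fixed ordering of the arms. Summing over consecutive members of a separated set gives $(k-1)s_k^2\le VT$, so $\Gamma\le\sqrt{2VT}$. This includes unimodal losses and threshold classifiers with zero-one loss. For the latter, any two distinct loss sequences differ by 1 in some round, so per-round Lipschitz bounds are of no use.

### 4.2 Regret Lower Bounds in the Adversarial Regime

The term $\Gamma$ is necessary for every geometry, even if the learner knows it and it constrains each round separately.

**Theorem 2.** *Let $T\ge K$ and let $d_0$ be any pseudometric on $[K]$ of diameter at most $\sqrt T$. Then*
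$$\inf\sup\mathcal R_T\ge0.01\,\Gamma(d_0),$$
*where the infimum is over algorithms and the supremum is over deterministic sequences with $|\ell_t^a-\ell_t^b|\le d_0(a,b)/\sqrt T$ for all $t,a,b$.*

If the learner knows only the profile, all of $\Psi$ is necessary.

**Theorem 3.** *Let $T\ge K$ and $\sqrt T\ge\sigma_2\ge\dots\ge\sigma_K\ge0$. Then*
$$\inf\sup\mathcal R_T\ge\frac1{2200}\max_{2\le k\le K}\min\big\{\sigma_k\sqrt K,\ (\sigma_k+K)\sqrt k\big\},$$
*where the supremum is over deterministic sequences with $s_k\le\sigma_k$ for all $k$.*

Both proofs are in Appendix A. Theorems 1 and 3 determine the minimax regret of every profile up to logarithms and an additive $K$. The additive term is absorbed whenever $\sigma_2\ge\sqrt K$.

When $d$ is known, regret $\tilde O(\Gamma+K)$ is achievable (see the remark in Section 5.1). Not knowing $d$ can therefore cost a polynomial factor. With $\sqrt K$ groups of identical arms and $T=K^{3/2}$, the regret is $\tilde O(K)$ if the groups are known and $\Omega(K^{5/4})$ otherwise. By (1), the polynomial gap disappears once $\Gamma\ge K^{3/2}$.

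### 4.3 Regret Upper Bound in the Stochastic Regime

For i.i.d. losses, the quantities $\bar s_k=s_k/\sqrt T$ and $\gamma=\Gamma/\sqrt T$ do not depend on $T$.

**Theorem 4.** *For stochastic losses and every $n\in[K]$, CODA satisfies*
$$\mathcal R_T\le1500\,L^5\tau^3\,\frac{\gamma^2+K\bar s_{n+1}^2}{\Delta}+260\,L^3\tau K\sqrt n .$$

The proof is in Section 5.2. Taking $n=K$ gives $\tilde O(\gamma^2/\Delta+K^{3/2})$, so $\gamma^2$ acts as the number of arms. For unimodal losses in a hidden order, $\gamma^2\le4$. Taking $n=1$ gives $\tilde O(K\varepsilon^2/\Delta+K)$. This has a better dependence on $K$ than the $O(\sum_aK^3\varepsilon^2/\Delta_a)$ bound of SODA, although that bound has no $\ln T$ factors.

## 5 Proofs

### 5.1 Proof of Theorem 1

We first record two properties of the estimators and then state four lemmas. Through Lemma 3 the initial relabeling is fixed, and all expectations, including $\mathcal R_T$, are conditional on it.

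Condition on the losses, the past and the tree of round $t$, and drop the index $t$. For $j\ge2$ and $a\in S(j)$,
$$\mathbb P(A=a,\ J=j)=p^a/L.\tag{5}$$
Let $g_j=\sum_{a\in S(j)}p^a\ell^a/m(j)$. The subtrees of the children of $b$ partition $S(b)\setminus\{b\}$, so
$$\begin{aligned}\mathbb E z&=\sum_{j\ge2}(g_j-\ell^{\pi(j)})\mathbb 1_{S(j)}-\sum_{b\ge1}(g_b-\ell^b)\mathbb 1_{S(b)}\\&=\sum_{j\ge2}(\ell^j-\ell^{\pi(j)})\mathbb 1_{S(j)}-(g_1-\ell^1)\mathbb 1=\ell-\langle p,\ell\rangle\mathbb 1 .\end{aligned}\tag{6}$$
The last step telescopes along paths to the root. Thus every tree gives unbiased estimates of loss differences.

In an active round write $y=\ell^A-\ell^B$. Since $S(J)\subset S(B)$, we have $\sum_ap^a(z^a)^2=L^2y^2(1/m(J)-1/m(B))$. Moreover, $(p^az^a)_a$ is $Ly$ times a difference of two probability vectors, so $\sum_a(p^az^a)^2\le2L^2y^2$. Therefore
$$u_t\le2L^2c_t\le2KL^2.\tag{7}$$

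The first lemma reduces the regret to the total cost of the comparisons. It is proved in Appendix B.1.

**Lemma 1.** $\ \mathcal R_T\le1+2\tau\sqrt{144K^2L^2+2L^2\,\mathbb E\sum_{t\le T}c_t}$.

The second lemma concerns a single parent learner. Its leading factor is close to one, and its overhead is proportional to the label of the comparator. It is proved in Appendix B.2.

**Lemma 2.** *Let $X$ be the total loss received by the parent learner of $j$ up to round $T$. For $b\in[n_j]$, let $\hat X(b)$ be the sum of all increments of $G(b)$ over all phases. On every sample path,*
$$X\le(1+5\alpha)\hat X(b)+132L^3b .$$

The third lemma is the central step. It shows that the parent learners jointly compete with every fixed tree. The difficulty is that the learner of $j$ is judged by the loss of a random descendant of $j$, so it inherits the mistakes of the learners below it.

**Lemma 3.** *Fix any parents $b_j\in[n_j]$ for $j\ge2$, and let $\mathcal E=\mathbb E\sum_{t\le T}H_t\sum_{j\ge2}(\ell_t^j-\ell_t^{b_j})^2$. Then*
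$$\mathbb E\sum_{t\le T}c_t\le45L\,\mathcal E+1320L^4K\sum_{j\ge2}b_j .$$

*Proof.* For $j\ge2$ define
$$C_j=\mathbb E\sum_tc_t\mathbb 1(J_t=j),\qquad Y_j=\mathbb E\sum_tc_t\mathbb 1(B_t=j),\qquad \mathcal E_j=\mathbb E\sum_tH_t(\ell_t^j-\ell_t^{b_j})^2 .$$

*Step 1: one learner.* The set $S_t(j)$ depends only on the parents of arms of larger level. Condition on the losses, the past, $A_t$, $h_t$ and all current parents except $\pi_t(j)$. This determines $v_t(j)$ and the event $J_t=j$, while $\pi_t(j)$ still has the current distribution $q$ of its learner. The conditional mean of the increment of $G(b_j)$ is therefore
$$\mathbb 1(J_t=j)\,v_t(j)\,(\ell_t^{A_t}-\ell_t^{b_j})^2/K$$
if $q(b_j)>0$, and zero otherwise. Lemma 2 and (5) give
$$C_j\le\frac{1+5\alpha}L\,\mathbb E\sum_tv_t(j)\sum_{a\in S_t(j)}p_t^a(\ell_t^a-\ell_t^{b_j})^2+132L^3Kb_j .$$

*Step 2: inherited cost.* We use
$$(\ell_t^a-\ell_t^{b_j})^2\le(1+1/L)(\ell_t^a-\ell_t^j)^2+(1+L)(\ell_t^j-\ell_t^{b_j})^2 .$$
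The first term vanishes for $a=j$. Every other $a\in S_t(j)$ belongs to $S_t(i)$ for exactly one child $i$ of $j$, and $v_t(j)\le v_t(i)$. Hence, by (5),
$$\frac1L\mathbb E\sum_tv_t(j)\sum_{a\in S_t(j)}p_t^a(\ell_t^a-\ell_t^j)^2\le\frac1L\mathbb E\sum_t\sum_{i:\pi_t(i)=j}v_t(i)\sum_{a\in S_t(i)}p_t^a(\ell_t^a-\ell_t^j)^2=Y_j .$$
For the second term we use $v_t(j)m_t(j)\le H_t$. With $\kappa=(1+5\alpha)(1+1/L)\le4.5$, we obtain
$$C_j\le\kappa Y_j+D_j,\qquad D_j=4.5\,\mathcal E_j+132L^3Kb_j.\tag{8}$$

*Step 3: summing over levels.* Let $F_h=\mathbb E\sum_tc_t\mathbb 1\big(h(B_t)<h\le h(J_t)\big)$, so that $F_{L+1}=0$. For $h\in[L]$,
$$F_h=F_{h+1}+\sum_{h(j)=h}(C_j-Y_j),\qquad\sum_{h(j)=h}Y_j\le F_{h+1}.$$
By (8), $F_h\le\kappa F_{h+1}+\sum_{h(j)=h}D_j$. Since $\kappa^L\le e^{9/4}<10$, every $F_h$ is at most $10\sum_jD_j$. Each active round is counted in at least one $F_h$, so $\mathbb E\sum_tc_t\le10L\sum_jD_j$. ∎

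The last lemma shows that a random relabeling admits a good fixed tree. It is proved in Appendix B.3.

**Lemma 4.** *For each $n\in[K]$ there are parents $b_j\in[n_j]$, depending only on $n$, $d$ and the relabeling, such that on average over the relabeling*
$$\mathbb E\sum_{j\ge2}d(j,b_j)^2\le4Ks_{n+1}^2+2L\Gamma^2,\qquad\mathbb E\sum_{j\ge2}b_j\le Kn .$$

**Proof of Theorem 1.** Combine Lemmas 1 and 3. Since $\sum_jb_j\ge K/2$, the expression under the square root is at most $90L^3\mathcal E+2928L^6K\sum_jb_j$. Thus, conditionally on the relabeling,
$$\mathcal R_T\le19\tau\sqrt{L^3\mathcal E}+110\,\tau L^3\sqrt{K\textstyle\sum_jb_j}.\tag{9}$$

Let $n$ be the least positive integer with $s_{n+1}^2\le Kn$, and put $W=\Psi^2+K^2$. If $n\ge2$, then $s_n^2>K(n-1)$, and so
$$\Psi^2\ge\min\{Ks_n^2,\ K^2n\}\ge K^2(n-1).$$
In all cases, therefore, $Ks_{n+1}^2\le K^2n\le W$. The parents of Lemma 4 then satisfy $\mathbb E\sum_jd(j,b_j)^2\le6LW$ and $K\,\mathbb E\sum_jb_j\le W$.

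Since $H_t\le L$, we have $\mathcal E\le L\sum_jd(j,b_j)^2$. Averaging (9) over the relabeling and applying Jensen's inequality gives
$$\mathcal R_T\le(19\sqrt6+110)\,\tau L^3\sqrt W\le160\,\tau L^3(\Psi+K).\qquad∎$$

**Remark.** If $d$ is known, fix $\pi_t(j)=b_j$ to be the arm of $[n_j]$ nearest to $j$. Step 1 of Lemma 3 then holds without its additive term, and (11) below bounds the weight of the tree. Lemma 1 gives $\mathcal R_T=\tilde O(\Gamma+K)$.

### 5.2 Proof of Theorem 4

We use a self-bounding argument (Wei and Luo, 2018; Zimmert and Seldin, 2021). Condition on the relabeling, take the parents of Lemma 4, and let $w=\sum_jd(j,b_j)^2/T$. Since $\ell_t$ is independent of $p_t$, we have $\mathcal E=w\,\mathbb E\sum_tH_t$.

Let $q$ give mass $T/(T+1)$ to $a^\star$ and spread the rest evenly. Then
$$H_t\le\sum_ap_t^a\ln\frac1{q^a}\le\frac1T+L\tau\,(1-p_t^{a^\star}).$$
As $\mathcal R_T\ge\Delta\,\mathbb E\sum_t(1-p_t^{a^\star})$, it follows that $\mathcal E\le w(1+L\tau\mathcal R_T/\Delta)$. Inserting this in (9) and using $w\le K-1\le\sum_jb_j$ yields
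$$\mathcal R_T\le19\sqrt{L^4\tau^3w\mathcal R_T/\Delta}+129\,\tau L^3\sqrt{K\textstyle\sum_jb_j}.$$
The inequality $\sqrt{x\mathcal R_T}\le(x+\mathcal R_T)/2$ now gives
$$\mathcal R_T\le361L^4\tau^3\,\frac w\Delta+258\,\tau L^3\sqrt{K\textstyle\sum_jb_j}.$$
Averaging over the relabeling with Lemma 4 and Jensen's inequality proves the theorem. ∎

## 6 Discussion

The effective range measures the diameter of the set of loss sequences. We have shown that one additional observation lets the learner adapt to the packing numbers of this set at all scales. Up to logarithms and an additive $K$, the minimax regret is $\Gamma$ when the geometry is known and $\Psi$ when it is not. CODA attains $\Psi$ without tuning and also exploits the geometry on stochastic losses.

We have not optimized the logarithmic factors, and Theorem 4 uses only the smallest gap. Our analysis needs the second observation to be free, so we do not know whether the same rates hold when both arms are charged, as in Eldowa et al. (2026). Adaptive adversaries and the optimal rates with more than two observations also remain open.

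## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Theorem 2

We use Theorem 2 of Seldin et al. (2014), in the form given by Thune and Seldin (2018, Theorem 2). With $k\ge2$ arms, losses in $[0,1]$, two observations per round and $T\ge3k/32$, the minimax regret against oblivious sequences is at least $0.02\sqrt{kT}$.

Let $x_1,\dots,x_k$ be arms at pairwise $d_0$-distance at least $s>0$. The functions $f_i(a)=\max\{0,1-2d_0(a,x_i)/s\}$ are $(2/s)$-Lipschitz and have disjoint supports. Put $r=s/(2\sqrt T)\le1/2$. Given $k$-armed losses $w_t\in[0,1]^k$, define
$$\ell_t^a=r\Big(1-\max_i\,(1-w_t^i)f_i(a)\Big).$$
These losses satisfy the constraint of the theorem, and $\ell_t^{x_i}=rw_t^i$.

For each arm $a$ choose $i(a)$ such that $f_i(a)=0$ for all $i\ne i(a)$. Then $\ell_t^a$ is a known function of $w_t^{i(a)}$, and $\ell_t^a\ge rw_t^{i(a)}$. An algorithm with regret $\mathcal R_T$ can thus be simulated in the $k$-armed game, with regret at most $\mathcal R_T/r$, by querying $i(A_t)$ and $i(B_t)$. Hence $\sup\mathcal R_T\ge0.02\,r\sqrt{kT}=0.01\,s\sqrt k$. ∎

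### A.2 Proof of Theorem 3

Fix an algorithm and an index $k$ with $\sigma=\sigma_k>0$. Let $R$ be the worst-case regret over the class. The class contains every instance with at most $k$ distinct loss sequences and diameter at most $\sigma$.

Theorem 2, applied to $k$ groups at mutual distance $\sigma$, gives $R\ge\sigma\sqrt k/100$. If $K<16$, this already implies $R\ge\sigma\sqrt K/300$. For $K\ge16$ we prove
$$R\ge\min\{\sigma\sqrt K,\ K\sqrt k\}/2048.\tag{10}$$
The two bounds together give $\min\{\sigma\sqrt K,(\sigma+K)\sqrt k\}\le2148R$, as required.

Set
$$m=\min\{\lceil k/4\rceil,\lfloor T/K\rfloor\},\qquad T'=\lfloor Km/8\rfloor,\qquad r=\min\{1,\sigma/\sqrt{T'}\},\qquad\theta=\frac1{8\sqrt m}.$$
Then $\max\{2m,Km/16\}\le T'\le T$. All losses after round $T'$ are zero.

*The environments.* Give each arm $b$ an independent uniform group $g_b\in[k-1]$. Under $P$, every group receives a fresh fair bit in each round $t\le T'$, and the loss of an arm is $r$ times the bit of its group.

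Some arm $a$ is queried in at most $2T'/K\le m/4$ of these rounds in expectation under $P$. Let $E$ be the event that $a$ is queried in fewer than $m$ of them. Markov's inequality gives $P(E)\ge3/4$.

Define $Q_0$ and $Q_\theta$ like $P$, except that arm $a$ has its own independent bits, with mean $1/2$ and $1/2-\theta$ respectively. The group $g_a$ is still drawn but is not used. Every realization of $Q_\theta$ belongs to the class.

*From $P$ to $Q_0$.* Say that a collision occurs when the learner has chosen, within one round, both $a$ and another arm of group $g_a$. Given the groups, every bit observed before the first collision is a fresh fair bit under both laws. The two games can therefore be coupled to agree until that moment.

The event $E$ is decided once $a$ is chosen for the $m$-th time. So its outcome can differ between the games only if a collision occurs in one of the first $m-1$ rounds in which $a$ is queried. Under $Q_0$, the group $g_a$ is independent of the play and the other groups. This event thus has probability at most $(m-1)/(k-1)\le1/4$, and $Q_0(E)\ge1/2$.

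*From $Q_0$ to $Q_\theta$.* Generate the successive observations of $a$ from an i.i.d. list of bits. The event $E$ depends only on the first $m-1$ entries and on independent randomness with the same law in both games. The KL divergence of $\mathrm{Ber}(1/2-\theta)$ from $\mathrm{Ber}(1/2)$ is at most $4\theta^2$. Pinsker's inequality gives $Q_\theta(E)\ge1/2-\sqrt{2m\theta^2}\ge1/4$.

*The regret.* Under $Q_\theta$, each play of an arm other than $a$ in the first $T'$ rounds costs $r\theta$ in expectation. On $E$ there are at least $T'/2$ such plays. Averaging over the realized sequences,
$$R\ge\frac{r\theta T'}8=\frac{\min\{T',\sigma\sqrt{T'}\}}{64\sqrt m}\ge\frac{\min\{K\sqrt m,\ \sigma\sqrt K\}}{1024}.$$
Finally, $K\sqrt m\ge\frac12\min\{K\sqrt k,\sqrt{KT}\}$ and $\sqrt T\ge\sigma$, which proves (10). ∎

## Appendix B: Supplement for the Proof of Theorem 1

### B.1 Proof of Lemma 1

Let $D_\psi$ be the Bregman divergence of $\psi$, and define the concave function
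$$f_t(q)=\langle z_t,p_t-q\rangle-D_\psi(q,p_t)/\eta_t .$$
We first show that $f_t(q)\le2\eta_tu_t$ for all $q$ in the interior of the simplex.

Put $\|w\|^2=\sum_a(w^a)^2/\min\{H_tp_t^a,K(p_t^a)^2\}$. The dual norm of $z_t$ is $\sqrt{u_t}$. If a distribution $\xi$ satisfies $\|\xi-p_t\|\le K^{-1/2}$, then $\xi\le2p_t$ coordinatewise. Hence $2p_t-\xi$ is a distribution, and concavity of the entropy gives $H(\xi)\le2H_t$. At such interior points,
$$w^\top\nabla^2\psi(\xi)\,w=\frac{\langle\nabla H(\xi),w\rangle^2}{H(\xi)^2}+\sum_a\frac{(w^a)^2}{H(\xi)\,\xi^a}+\sum_a\frac{(w^a)^2}{K(\xi^a)^2}\ge\frac{\|w\|^2}4 .$$
For $\rho=\|q-p_t\|\le K^{-1/2}$, Taylor's theorem therefore gives
$$f_t(q)\le\rho\sqrt{u_t}-\frac{\rho^2}{8\eta_t}\le2\eta_tu_t .$$
At $\rho=K^{-1/2}$, the middle expression is at most $\sqrt2L-1.5L<0$, by (7) and $\eta_t\le1/(12KL)$. Since $f_t$ is concave and $f_t(p_t)=0$, it is negative at all more distant points. This proves the claim.

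Now let $\Phi_t(p)=\sum_{s<t}\langle z_s,p\rangle+\psi(p)/\eta_t$. Since $\psi\ge0$, the rates are non-increasing and $p_t$ minimizes $\Phi_t$,
$$\Phi_{t+1}(p_{t+1})\ge\Phi_t(p_t)+D_\psi(p_{t+1},p_t)/\eta_t+\langle z_t,p_{t+1}\rangle .$$
Sum over $t$, and use $\Phi_1(p_1)=0$ and $\Phi_{T+1}(p_{T+1})\le\Phi_{T+1}(q)$. This gives
$$\sum_{t\le T}\langle z_t,p_t-q\rangle\le\frac{\psi(q)}{\eta_{T+1}}+2\sum_{t\le T}\eta_tu_t\le\frac{\psi(q)+4}{\eta_{T+1}}.$$
In the last step, $u_t\le(12KL)^2$ implies $\eta_t\le(\sum_{s\le t}u_s)^{-1/2}$, and hence $\sum_t\eta_tu_t\le2(\sum_tu_t)^{1/2}$.

Take $q=(1-1/T)e_{a^\star}+\mathbb 1/(KT)$. Then $H(q)\ge(\ln K)/T$ and $Kq^a\ge1/T$, so $\psi(q)\le2\ln T$. By (6), the expectation of the left-hand side is at least $\mathcal R_T-1$. Jensen's inequality and (7) complete the proof. ∎

### B.2 Proof of Lemma 2

Consider phase $r$, possibly unfinished, with $n$ candidates. Let $X_r$ be its total loss, $G$ its final scores and $G_*=\min_bG(b)$.

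In each update the retained candidates have $\bar q$-mass $Z\ge1-n\beta=1-\alpha$. The vector $\hat x$ of score increments therefore satisfies
$$\langle\bar q,\hat x\rangle=Zx\ge(1-\alpha)x,\qquad\bar q(b)\hat x(b)\le1,\qquad\hat x(b)\le1/\beta .$$
The exponential weights inequality, which follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$(1-\alpha)X_r\le G_*+\frac{\ln n}\beta+\frac\beta2\sum_{\text{updates}}\sum_b\bar q(b)\hat x(b)^2\le G_*+\frac{\ln n}\beta+\frac\beta2\sum_bG(b).$$
A score can increase only when $\bar q(b)\ge\beta$, and then it exceeds the current minimum by at most $\ln(1/\beta)/\beta$. Thus $G(b)\le G_*+(1+\ln(1/\beta))/\beta$ for all $b$. Using $n\le2^{L-1}$ and $\alpha=1/(4L)$,
$$(1-\alpha)X_r\le\Big(1+\frac\alpha2\Big)G_*+n\Big(\frac{\ln n}\alpha+\frac{1+\ln(n/\alpha)}2\Big)\le\Big(1+\frac\alpha2\Big)G_*+4L^22^r .$$

Now fix $b$. It is a candidate from phase $r_0=\lceil\log_2b\rceil$ onwards. The earlier phases have total loss at most $33L^3(2^{r_0}-1)\le66L^3(b-1)$.

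If $r_1$ is the last phase, the completed phases give $X\ge32L^3(2^{r_1}-1)$. Hence $4L^2\sum_{r\le r_1}2^r\le\alpha X+4L^2$. Summing over the phases yields
$$(1-2\alpha)X\le(1+\alpha/2)\hat X(b)+66L^3b .$$
Dividing by $1-2\alpha\ge1/2$ proves the lemma. ∎

### B.3 Proof of Lemma 4

Write $d(j,[i])=\min_{b\le i}d(j,b)$. We start with the packing argument from the analysis of greedy online Steiner trees (Imase and Waxman, 1991; Alon and Azar, 1993).

For any labeling, let $\delta$ be the $k$-th largest of the numbers $d(j,[j-1])$, $j\ge2$. The $k$ arms with the largest values, together with arm 1, are pairwise at distance at least $\delta$. So $\delta\le s_{k+1}$, and
$$\sum_{j\ge2}d(j,[j-1])^2\le\sum_{k=2}^Ks_k^2\le\Gamma^2\ln K\le L\Gamma^2 .$$
For the random labeling put $e_i=\mathbb E\,d(i+1,[i])^2$. By exchangeability, $\mathbb E\,d(j,[i])^2=e_i$ for all $j>i$, which also shows that $e_i$ is non-increasing. Since $\lceil j/2\rceil\le n_j<j$,
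$$\mathbb E\sum_{j\ge2}d(j,[n_j])^2\le\sum_{j\ge2}e_{\lceil j/2\rceil}\le2\sum_{i=1}^{K-1}e_i\le2L\Gamma^2.\tag{11}$$

Next, before relabeling, take a maximal set of arms whose pairwise distances exceed $s_{n+1}$. It has at most $n$ members. Assigning each arm to its nearest member partitions the arms into at most $n$ cells of diameter at most $2s_{n+1}$.

Let $f(j)$ be the smallest label in the cell of $j$. If $f(j)\le n_j$, set $b_j=f(j)$. Otherwise let $b_j$ be the arm of $[n_j]$ nearest to $j$. In both cases
$$d(j,b_j)^2\le4s_{n+1}^2+d(j,[n_j])^2,\qquad b_j\le f(j).$$
The first claim follows from (11). The smallest label in a cell of size $c$ has mean $(K+1)/(c+1)$, so the cell contributes $c(K+1)/(c+1)\le K$ to $\mathbb E\sum_jf(j)$. Summing over the cells proves the second claim. ∎
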